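# THE POSSIBLE ORDERS OF TAYLOR DUALITY IN NONLINEAR PROGRAMMING WITH BOUNDED VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian's construction, applied to Taylor polynomials, gives a smooth nonlinear program a dual of every order. We show that if the linear constraints define a nonempty bounded set and the program is not polynomial, then the supremum of the dual is $+\infty$ at every order $r\ge2$, with at most one exception. No convexity is assumed. The exceptional order is even, and every even order occurs, with no duality gap, for a strongly convex analytic program. We also determine exactly the possible sets of valid orders for two local forms of duality, at a Kuhn-Tucker point where the Lagrangian has a nonsingular Hessian and is not locally a polynomial.

## 1. INTRODUCTION

Let $f:R^n\to R$ and $g:R^n\to R^m$ be infinitely differentiable, and consider the problem

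**1.1** $\qquad \underset{x}{\text{minimize}}\ \{f(x)\mid g(x)\le0\}$

with Lagrangian $L(x,u)=f(x)+ug(x)$. Mangasarian [5] obtains a dual by approximating $f$ and $g$ around a point $x$, forming the Wolfe dual [9] of the approximate problem, and then letting $x$ vary. We use the Taylor approximations

**1.2** $\qquad \displaystyle T_rF(x;y)=\sum_{k=0}^r\frac1{k!}D^kF(x)[y-x]^k .$

They give the *dual of order $r$*:

**1.3** $\qquad \underset{x,y,u}{\text{maximize}}\ \{T_rL(x,u;y)\mid \nabla_yT_rL(x,u;y)=0,\ u\ge0\}.$

Here $T_rL(x,u;y)$ is 1.2 for $F=L(\cdot,u)$, and $y-x$ is the variable $p$ of [5]. Order 1 is Wolfe's dual and order 2 is the second order dual [5, 1.7]. Every order is an instance of the higher order dual [5, 3.2]. We write $v_r(\Omega)$ for the supremum in 1.3 when $x$ is restricted to $\Omega$, and $v_r=v_r(R^n)$.

A Kuhn-Tucker pair $(\bar x,\bar u)$ of 1.1 gives a Kuhn-Tucker point $(\bar x,\bar x,\bar u)$ of 1.3 at every order [5, Theorem 3.3]. For $r=2$, Mangasarian shows that this point is a maximum under bounds on the Hessian and an added inclusion constraint. For higher orders he asserts only stationarity. We ask *at how many orders stationarity can be improved to maximality for one and the same program*.

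Most of our results use the following assumption. It holds, for example, if the program is feasible and its constraints include upper and lower bounds on each variable.

**1.4 Bounded Variable Condition** Those constraints $g_j(x)\le0$ in which $g_j$ is affine define a nonempty bounded set $X$.

Call 1.1 *polynomial* if $f$ and all the $g_j$ are polynomials. Our main result is that, under 1.4, a program that is not polynomial has $v_r<+\infty$ for at most one $r\ge2$. Thus, if its dual of some order $r\ge2$ satisfies weak duality, then using more derivatives always destroys that property.

Work following [5] has mostly sought sufficient conditions for weak duality. Mond [6] introduced second order convexity, and Mond and Zhang [7] studied higher order invexity. Padhan and Nahak [8] give examples in which second and higher order duals yield tighter bounds. The closest work on the limits of this theory that we know of is by Zălinescu [10], who reduces many notions of second order generalized convexity to simple intrinsic conditions. Our results concern the duals themselves, so they restrict every sufficient condition for weak duality in 1.3. We know of no earlier result that makes two orders incompatible. The dependence of a Taylor polynomial in one variable on its base point is studied in [2,4], and we use an identity from [2].

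Section 2 states the global results and Section 3 the local ones. The proofs are collected in Section 4.

## 2. GLOBAL DUALITY

We begin with the main result.

**2.1 Single Order Theorem** *Let 1.4 hold and let $S=\{r\ge2\mid v_r<+\infty\}$.*

*(a) If 1.1 is not polynomial, then $S$ is empty or consists of one even integer.*

*(b) If 1.1 is polynomial, with largest degree $d$, then $v_r=+\infty$ for $2\le r<d$, and $v_r=v_1$ for $r\ge\max(d,2)$.* ∎

Hence, if two duals of orders at least two are bounded above, both are Wolfe's dual with a redundant variable.

The theorem comes from two opposing requirements. A bounded dual of order $r$ needs the $r$-th derivatives to be nonnegative, which forces a function that is not a polynomial to grow. It also limits that growth to order $r$. The next theorem gives both requirements as lower bounds on the dual value. Put
$$V_r(t)=\max\{0,\ v_r(\{x\mid\|x\|\le t\})\}.$$

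**2.2 Lower Bound Theorem** *Let 1.4 hold, let $r\ge2$, and let $F$ be one of $f,g_1,\dots,g_m$.*

*(a) If $D^rF(x)[p]^r<0$ for some $x$ and $p$, then $v_r(\{x\})=+\infty$.*

*(b) If $r$ is even, there is a constant $c>0$, depending on the program and on $r$, such that for all $R\ge1$*

**2.3** $\qquad \displaystyle 1+\int_1^{(r+1)R}\frac{V_r(t)}{t^{r+1}}\,dt\ \ge\ \frac{c}{R^r}\max_{\|x\|\le R}|F(x)|.$ ∎

The exception allowed by 2.1(a) occurs at every even order, already for problems of the form

**2.4** $\qquad \underset{x\in R}{\text{minimize}}\ \{f(x)\mid x-1\le0,\ -x-1\le0\}.$

**2.5 Existence Theorem** *Let $r\ge2$ be even. Define $\varphi$ by $\varphi^{(r)}(x)=e^{-x^2}$ and $\varphi^{(k)}(0)=0$ for $k<r$. For small $\varepsilon>0$ the function*
$$f(x)=x^2+x^r+\varepsilon\varphi(x)$$
*satisfies $f''\ge1$, and 2.4 has minimum $0$. The dual of order $r$ has maximum $0$, and $v_s=+\infty$ for every other $s\ge2$.* ∎

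Condition 1.4 cannot be replaced by boundedness of the feasible set, even for convex programs.

**2.6 Example** *For the problem of minimizing $x^{2k}\cosh x$ subject to $x^{2k}-1\le0$, the duals of orders $3,5,\dots,2k-1$ all have no duality gap.* ∎

This example has a singular Hessian at its solution. We do not know whether, without 1.4, a strongly convex program that is not polynomial can have no gap at two orders $r\ge2$.

One may try to avoid these obstructions by weighting the terms of 1.2. The approximations

**2.7** $\qquad \displaystyle F(x)+\nabla F(x)(y-x)+\sum_{k=2}^r\frac{\theta_k}{k!}D^kF(x)[y-x]^k,\qquad r\ge2,\quad\theta_r\ne0,$

with real constants $\theta_k$, are also admitted in [5, Section 3]. Weights do help for convex polynomial programs. With $r=2$ and a small $\theta_2>0$ depending on the degree, 2.7 is a convex minorant of $F$ [1, proof of Lemma 5], so weak duality holds. No weights, however, can accommodate faster than polynomial growth.

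**2.8 Weighted Duality Theorem** *Let 1.4 hold. If the dual 1.3 formed with 2.7 in place of 1.2 is bounded above, then $f$ and all the $g_j$ are $O(\|x\|^\sigma)$ as $\|x\|\to\infty$, for some $\sigma$.* ∎

For example, every such dual of 2.4 with $f(x)=\cosh x$ has value $+\infty$.

## 3. LOCAL DUALITY

Theorem 2.1 uses dual feasible points far from the solution. We now determine how much is gained by discarding them. Throughout this section we assume:

**3.1** $(\bar x,\bar u)$ is a Kuhn-Tucker pair of 1.1, the Hessian $\nabla^2_xL(\bar x,\bar u)$ is nonsingular, and $L(\cdot,\bar u)$ does not agree with a polynomial on any neighborhood of $\bar x$.

There are two natural ways to localize. Let
$$S_{\rm loc}=\{r\ge2\mid(\bar x,\bar x,\bar u)\text{ is a local maximum of 1.3}\},$$
$$S_{\rm base}=\{r\ge2\mid v_r(\Omega)=f(\bar x)\text{ for some neighborhood }\Omega\text{ of }\bar x\}.$$
The first restricts all the dual variables and the second restricts only the base point. Hence $S_{\rm base}\subset S_{\rm loc}$.

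**3.2 Local Exclusion Theorem** *Let 3.1 hold.*

*(a) $S_{\rm loc}$ contains no pair $\{2j,2j+1\}$.*

*(b) If 1.4 also holds, then $S_{\rm base}$ consists of even integers and contains no pair $\{2j,2j+2\}$.* ∎

Analyticity is not assumed, so the theorem also covers Lagrangians whose Taylor series at $\bar x$ terminates. The next result shows that there are no further restrictions, even for strongly convex programs in one variable.

**3.3 Realization Theorem** *In each of the following cases there is a problem 2.4, with $f''\ge1$ on $R$ and $f(0)=0$, that satisfies 3.1 at $\bar x=0$, $\bar u=0$ and has the stated properties.*

*(a) Let $S\subset\{2,3,\dots\}$ contain no pair $\{2j,2j+1\}$. Then $S_{\rm loc}=S$. Moreover, for each $r\in S$ the objective of 1.3 is at most $0$ at all feasible points with $|x|,|y|\le1$.*

*(b) Let $S\subset\{2,4,\dots\}$ contain no pair $\{2j,2j+2\}$. Then $S_{\rm base}=S$. Moreover, $f$ is entire and $v_r([-1,1])=0$ for each $r\in S$.* ∎

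Thus, under 1.4 and 3.1, the largest possible density of valid orders is $1/2$ when all dual variables are localized and $1/4$ when only the base point is localized. With no localization there is at most one valid order $r\ge2$.

## 4. PROOFS

Norms are Euclidean, with the induced norms on multilinear forms. The letter $C$ denotes a positive constant that may change from line to line. We first prove two lemmas. Condition 1.4 enters only through the first.

**4.1 Lemma** *Let 1.4 hold and let $\rho=\max_{z\in X}\|z\|$. Let $r\ge2$, $u\ge0$, $F=L(\cdot,u)$ and $P=T_rF(x;\cdot)$. Then for every $y$*

**4.2** $\qquad v_r(\{x\})\ge P(y)-\nabla P(y)y-\rho\|\nabla P(y)\|.$

*Consequently, if $v_r(\{x\})<+\infty$, then $D^rF(x)[p]^r\ge0$ for all $p$.*

**Proof.** Write the affine constraints as $Bz\le b$, and let $c=\nabla P(y)$. Linear programming duality gives $w\ge0$ with
$$c+wB=0,\qquad -wb=\min_{z\in X}cz\ge-\rho\|c\|.$$
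Add $w$ to the components of $u$ that belong to the affine constraints. Since $T_r$ reproduces affine functions, the approximate Lagrangian becomes $P(z)+w(Bz-b)$. It is stationary at $z=y$, with value $P(y)-cy-wb$. This proves 4.2.

For $y=tp$ and $t\to\infty$, the right side of 4.2 is
$$-\frac{r-1}{r!}\,t^rD^rF(x)[p]^r+O(t^{r-1}),$$
which gives the last assertion. Q.E.D.

To obtain a growth bound from 4.2 we must control the gradient term, which contains mixed derivatives of the highest order. The next lemma controls them, on average, by radial derivatives. Its starting point is the analogue of the familiar fact that the Laplacian of a convex function bounds its Hessian. We write $\langle\cdot\rangle$ for the mean over unit vectors $\omega\in R^n$.

**4.3 Lemma** *Let $r\ge2$ be even. Let $G$ be smooth on $R^n$, with $D^kG(0)=0$ for $k<r$ and $D^rG(x)[p]^r\ge0$ for all $x,p$. Define*
$$a(t)=\langle D^rG(t\omega)[\omega]^r\rangle,\quad \mu(t)=\langle\|D^rG(t\omega)\|\rangle,\quad A(t)=\int_0^ta,\quad N(t)=\int_0^t\mu .$$
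*Then, with $C$ depending only on $n$ and $r$:*

*(i) $\langle\|D^kG(t\omega)\|\rangle\le t^{r-1-k}N(t)$ for $0\le k<r$.*

*(ii) If $\lambda,t\ge1$ and $A(s)\le bs^\lambda$ for $1\le s\le t$, then $N(t)\le N(1)+Cbt^\lambda$.*

*(iii) $\max_{\|x\|\le R}|G(x)|\le CR^{r-1}N((r+1)R)$.*

**Proof.** Part (i) follows by integrating $r-k$ times along each ray.

For (ii), note that $H\mapsto\langle|H[\omega]^r|\rangle$ is a norm on symmetric $r$-linear forms. Also, for fixed $x$, the mean $\langle D^rG(x)[\omega]^r\rangle$ is a positive constant times $\Delta^{r/2}G(x)$, where $\Delta$ is the Laplacian. The sign assumption therefore gives
$$\|D^rG(x)\|\le C\Delta^{r/2}G(x).$$
Let $\gamma(t)=\langle G(t\omega)\rangle$. Then $\gamma^{(r)}=a\ge0$ and the lower derivatives vanish at $0$, so
$$0\le\gamma^{(k)}(t)\le t^{r-1-k}A(t)\qquad(k<r).$$
On spherical means, $\Delta$ acts as $\Lambda=\frac{d^2}{dt^2}+\frac{n-1}t\frac d{dt}$. By the divergence theorem,
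$$\int_0^ts^{n-1}\mu(s)\,ds\le Ct^{n-1}(\Lambda^{r/2-1}\gamma)'(t)\le Ct^{n-1}A(t).$$
The last step holds because $(\Lambda^{r/2-1}\gamma)'$ is a fixed linear combination of the functions $t^{k+1-r}\gamma^{(k)}$, $1\le k<r$. Hence $N(t)-N(t/2)\le CA(t)$. Apply this at each of $t,t/2,t/4,\dots$ that is at least $1$, and add. The resulting geometric series has ratio at most $1/2$, which proves (ii).

For (iii), the $r$-th difference
$$\sum_{j=0}^r(-1)^j\binom rjG(x+jp)$$
is an average of values of $D^rG[p]^r$, and so is nonnegative. This bounds $G(x)$ from below. The same inequality with $x-p$ in place of $x$ bounds $G(x)$ from above. Together they give
$$|G(x)|\le2^r\sum_{-1\le j\le r,\ j\ne0}|G(x+jp)|.$$
Averaging over $\|p\|\le R$ shows that, for $\|x\|\le R$,
$$|G(x)|\le CR^{-n}\int_{\|z\|\le(r+1)R}|G(z)|\,dz.$$
Now use (i) with $k=0$. Q.E.D.

**Proof of Theorem 2.2** Part (a) follows from Lemma 4.1. Take $u=0$ if $F=f$, and take $u$ to be a large multiple of the $j$-th unit vector if $F=g_j$.

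For (b), it suffices to treat $F=L(\cdot,u)$ for each fixed $u\ge0$, since $g_j=(f+g_j)-f$. We may assume that $V_r(t)$ is finite for all $t$. Otherwise the left side of 2.3 is infinite for large $R$, and a small $c$ covers the remaining $R$.

Let $G=F-T_{r-1}F(0;\cdot)$. By Lemma 4.1, $G$ satisfies the assumptions of Lemma 4.3. Since $T_r$ reproduces polynomials of degree at most $r$, inequality 4.2 with $y=0$ gives

**4.4** $\qquad T_rG(t\omega;0)\le V_r(t)+C+\rho\|\nabla_yT_rG(t\omega;0)\|.$

Define
$$\alpha(t)=t^{-r}\int_0^ts^{r-1}a(s)\,ds\ge0 .$$
Taylor's formula with integral remainder, together with $G(0)=0$ and the evenness of $r$, gives
$$\langle T_rG(t\omega;0)\rangle=\frac{t^ra(t)}{r!}-\int_0^t\frac{s^{r-1}a(s)}{(r-1)!}\,ds=\frac{t^{r+1}\alpha'(t)}{r!}.$$
By 4.3(i),
$$\langle\|\nabla_yT_rG(t\omega;0)\|\rangle\le\sum_{k=1}^rt^{k-1}\langle\|D^kG(t\omega)\|\rangle\le t^{r-1}\mu(t)+rt^{r-2}N(t).$$
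The mean of 4.4 therefore yields

**4.5** $\qquad \displaystyle \alpha'(t)\le C\left(\frac{1+V_r(t)}{t^{r+1}}+\frac{\mu(t)}{t^2}+\frac{N(t)}{t^3}\right).$

For $t\ge1$ put
$$\beta(t)=1+\max_{1\le s\le t}\alpha(s),\qquad W(t)=1+\int_1^tV_r(s)s^{-r-1}\,ds.$$
Both functions are nondecreasing. Since $a=t\alpha'+r\alpha$,
$$A(t)=A(1)+t\alpha(t)-\alpha(1)+(r-1)\int_1^t\alpha\ \le\ Ct\beta(t).$$
By 4.3(ii) with $\lambda=1$, we get $N(t)\le Ct\beta(t)$. Integration by parts now shows that, for $t\ge t_0\ge1$,
$$\int_{t_0}^t\left(\frac{\mu(s)}{s^2}+\frac{N(s)}{s^3}\right)ds\le\frac{N(t)}{t^2}+3\int_{t_0}^t\frac{N(s)}{s^3}\,ds\le\frac{C\beta(t)}{t_0}.$$
Integrating 4.5, we obtain
$$\alpha(t)\le\alpha(t_0)+C_1W(t)+C_1\beta(t)/t_0,$$
where $C_1\ge1$ is independent of $t$ and $t_0$. Choose $t_0=2C_1$. The right side is nondecreasing in $t$, so
$$\beta(t)\le\beta(t_0)+C_1W(t)+\tfrac12\beta(t)\qquad(t\ge t_0).$$
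Hence $\beta(t)\le CW(t)$ and $N(t)\le CtW(t)$ for all $t\ge1$. By 4.3(iii),
$$\max_{\|x\|\le R}|G(x)|\le CR^rW((r+1)R).$$
Since $F-G$ is a polynomial of degree less than $r$, this proves 2.3. Q.E.D.

**Proof of Theorem 2.1** Let $F$ be any of $f,g_1,\dots,g_m$, and let $r\in S$. If $r$ is odd, then 2.2(a), applied to $p$ and $-p$, gives $D^rF\equiv0$. So $F$ is a polynomial of degree less than $r$. If $r$ is even, then $V_r$ is bounded and 2.3 applies. In both cases

**4.6** $\qquad |F(x)|\le C(1+\|x\|)^r.$

Suppose that $S$ contains two even integers $r<s$. By 2.2(a) for the order $s$, and Taylor's theorem,
$$F(x+tp)\ge T_{s-1}F(x;x+tp)\qquad\text{for all }x,\ p\text{ and all real }t.$$
The right side is a polynomial in $t$ of degree at most $s-1$, and $s-1$ is odd and greater than $r$. If its coefficient of $t^{s-1}$ were nonzero, 4.6 would fail as $t\to+\infty$ or as $t\to-\infty$. Hence $D^{s-1}F\equiv0$, and $F$ is a polynomial. This proves (a).

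For (b), 4.6 shows that every $r\in S$ satisfies $r\ge d$. For $r\ge d$ we have $T_rL(x,u;y)=L(y,u)$, so 1.3 is Wolfe's dual in the variables $(y,u)$. Q.E.D.

The examples use two elementary facts. The first is the identity, for functions of one variable [2, Section 4],

**4.7** $\qquad \displaystyle \frac{\partial}{\partial x}T_rF(x;y)=\frac{F^{(r+1)}(x)}{r!}(y-x)^r.$

The second concerns 2.4. Suppose that $(x,y,u)$ is feasible for 1.3 and that $T_rf(x;\cdot)$ is convex on an interval containing $0$ and $y$. Then $y$ minimizes $T_rL(x,u;\cdot)$ on that interval. Since $g(0)\le0$,

**4.8** $\qquad T_rL(x,u;y)\le T_rL(x,u;0)\le T_rf(x;0).$

**Proof of Theorem 2.5** By 4.7,
$$T_r\varphi(x;y)=\frac{y^r}{r!}-\frac2{r!}\int_0^xse^{-s^2}(y-s)^r\,ds.$$
The coefficients of this polynomial in $y$ are bounded uniformly in $x$. Hence $|\partial_y^2T_r\varphi(x;y)|\le C(1+y^{r-2})$. For $\varepsilon\le1/C$ it follows that $\partial_y^2T_rf(x;y)\ge1$ for all $x,y$. Setting $y=x$ gives $f''\ge1$. Since $f(0)=f'(0)=0$, the minimum of 2.4 is $0$. Also
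$$T_rf(x;0)=-\frac{2\varepsilon}{r!}\int_0^xs^{r+1}e^{-s^2}\,ds\le0.$$
By 4.8 the dual objective is at most $0$, and this value is attained at $x=y=0$, $u=0$. As $f$ is not a polynomial, Theorem 2.1 gives the last assertion. Q.E.D.

**Proof of Example 2.6** Let $u\ge0$, let $F=L(\cdot,u)$, and let $r$ be odd with $3\le r<2k$. The power series of $F$ shows that $F^{(i)}(0)=0$ for $1\le i\le r$, and that $F^{(r+1)}(s)>0$ for $s\ne0$. By 4.7 applied to $F'$,
$$\partial_yT_rF(x;y)=\int_0^xF^{(r+1)}(s)\frac{(y-s)^{r-1}}{(r-1)!}\,ds.$$
This vanishes exactly when $x=0$, where the dual objective is $-u$. Thus $v_r=0$, which is the primal minimum. Q.E.D.

**Proof of Theorem 2.8** The approximation 2.7 is linear in $F$ and reproduces affine functions. Hence 4.2 holds for the weighted dual, and it gives $\theta_rD^rF(x)[p]^r\ge0$ for every $F=L(\cdot,u)$, $u\ge0$. If $r$ is odd, each such $F$ is a polynomial and we are done.

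If $r$ is even, apply Lemma 4.3 to $G=(\operatorname{sign}\theta_r)(F-T_{r-1}F(0;\cdot))$. For $x=t\omega$, $t\ge1$ and $y=0$, the weighted form of 4.2 gives
$$t^rD^rG(t\omega)[\omega]^r\le C\Big(1+\sum_{k<r}t^k\|D^kF(t\omega)\|+t^{r-1}\|D^rF(t\omega)\|\Big).$$
Taking means and using 4.3(i), we get
$$a(t)\le C\,\frac{1+N(t)+\mu(t)}t.$$
For $\lambda\ge1$ put $\beta(t)=1+\max_{1\le s\le t}s^{-\lambda}A(s)$. By 4.3(ii), $N(t)\le Ct^\lambda\beta(t)$ with $C$ independent of $\lambda$. Integrating the bound on $a$ gives, for $t\ge t_0\ge1$,
$$A(t)\le A(t_0)+C_2\Big(\frac1\lambda+\frac1{t_0}\Big)t^\lambda\beta(t),$$
where $C_2\ge1$ is independent of $\lambda$, $t_0$ and $t$. With $\lambda=t_0=4C_2$ we obtain $\beta(t)\le\beta(t_0)+\frac12\beta(t)$. Thus $N(t)=O(t^\lambda)$, and 4.3(iii) shows that $F$ has polynomial growth. Apply this to $F=f$ and to $F=f+g_j$. Q.E.D.

The local results need two more lemmas.

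**4.9 Lemma** *Let 3.1 hold, let $F=L(\cdot,\bar u)$ and let $s\in S_{\rm loc}$. Then for $x$ near $\bar x$*

**4.10** $\qquad T_sF(x;\bar x)-F(\bar x)\le C\|\nabla_yT_sF(x;\bar x)\|^2.$

**Proof.** At $x=y=\bar x$ the gradient $\nabla_yT_sF$ vanishes, and its derivative in $y$ is the nonsingular matrix $\nabla^2F(\bar x)$. The implicit function theorem gives a continuous solution $y(x)$ of $\nabla_yT_sF(x;y)=0$ with
$$\|y(x)-\bar x\|\le C\|\nabla_yT_sF(x;\bar x)\|.$$
The point $(x,y(x),\bar u)$ is dual feasible, so local maximality gives $T_sF(x;y(x))\le F(\bar x)$. Since $y(x)$ is stationary,
$$T_sF(x;\bar x)\le T_sF(x;y(x))+C\|y(x)-\bar x\|^2.$$
These three inequalities give 4.10. Q.E.D.

We shall use the following identity for a homogeneous polynomial $H$ of degree $k\ge1$:

**4.11** $\qquad \displaystyle T_sH(x;0)=\sum_{j=0}^s(-1)^j\binom kjH(x)=(-1)^s\binom{k-1}sH(x).$

**4.12 Lemma** *Let $F$ be infinitely differentiable, let $\nabla F(\bar x)=0$, and let $r\ge2$ be even. If 4.10 holds near $\bar x$ for both $s=r$ and $s=r+1$, then $F$ is a polynomial of degree at most $r$ near $\bar x$.*

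**Proof.** Take $\bar x=0$ and let $G=F-T_rF(0;\cdot)$. Replacing $F$ by $G$ changes neither side of 4.10.

Suppose that the Taylor series of $G$ at $0$ has a first nonzero term $H$, of degree $k\ge r+1$. By 4.11, inequality 4.10 reads
$$(-1)^s\binom{k-1}sH(x)+O(\|x\|^{k+1})\le O(\|x\|^{2k-2}),$$
and $2k-2>k$. The case $s=r$ gives $H\le0$. Hence $k$ is even and $k\ge r+2$. The case $s=r+1$ then gives $H\ge0$, a contradiction. So all derivatives of $G$ vanish at $0$.

It remains to show that $G$ itself vanishes near $0$. Let $M(t)=\max_{\|x\|\le t}|G(x)|$, so that $M(t)=O(t^i)$ as $t\to0$ for every $i$. We use the interpolation inequality on the closed unit ball [3, Theorem A.5]:
$$\|h\|_{C^k}\le C\|h\|_{C^0}^{1-k/K}\|h\|_{C^K}^{k/K}\qquad(0\le k\le K).$$
Apply it to $h(z)=G(tz)$ with $k=r+1$ and $K=4(r+1)$. The norm $\|h\|_{C^K}$ is bounded for small $t$. Therefore
$$t^j\|D^jG(t\omega)\|\le CM(t)^{3/4}\qquad(j\le r+1)$$
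for all unit vectors $\omega$. By 4.10, for $s=r,r+1$ and small $t>0$,
$$T_sG(t\omega;0)\le Ct^{-2}M(t)^{3/2}\le Ct^{r+2}M(t).$$
Put $\psi(t)=G(t\omega)/t$. All derivatives of $\psi$ vanish at $0$, and Leibniz's rule gives
$$T_sG(t\omega;0)=(-1)^st^{s+1}\psi^{(s)}(t)/s!.$$
Thus
$$\psi^{(r)}(t)\le CtM(t),\qquad \psi^{(r+1)}(t)\ge-CM(t).$$
Since $M$ is nondecreasing, integrating the second inequality and combining it with the first gives $|\psi^{(r)}(t)|\le CtM(t)$. After $r$ further integrations, $|G(t\omega)|\le Ct^{r+2}M(t)$, uniformly in $\omega$. Hence $M(t)\le Ct^{r+2}M(t)$, and $M(t)=0$ for small $t$. Q.E.D.

**Proof of Theorem 3.2** Let $F=L(\cdot,\bar u)$. Part (a) follows from Lemmas 4.9 and 4.12 and assumption 3.1.

For (b), if $s\in S_{\rm base}$, then Lemma 4.1 gives $D^sF(x)[p]^s\ge0$ for all $p$ and all $x$ in a ball around $\bar x$. For odd $s$ this makes $F$ a polynomial on that ball, contrary to 3.1.

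Now suppose that $r$ is even and that $r,r+2\in S_{\rm base}$. Lemma 4.9 gives 4.10 for $s=r$. The sign of $D^{r+2}F$ and Taylor's theorem give $T_{r+1}F(x;\bar x)\le F(\bar x)$ near $\bar x$, which implies 4.10 for $s=r+1$. Lemma 4.12 again contradicts 3.1. Q.E.D.

**Proof of Theorem 3.3** Let $q=10^{-3}$. Both constructions start from an entire function
$$f(x)=\sum_{k\ge2}c_kx^k,\qquad c_2=1,\qquad c_k\in\{0,\ q^{k^2},\ -q^{k^2+5}\}\quad(k\ge3),$$
so only the signs of the coefficients have to be chosen. Every $c_k$ with $k$ even will be nonzero, which ensures 3.1.

If $c_k\ne0$, $l>k$ and $l\ge4$, then $|c_l|\le q^{2l-6}|c_k|$. Together with $|c_3|\le q^9$, this gives

**4.13** $\qquad \displaystyle\sum_{l>k}l^24^l|c_l|\le\frac{|c_k|}{100}\qquad\text{whenever }c_k\ne0.$

Given $r\ge2$, let $k$ be the least index greater than $r$ with $c_k\ne0$. By 4.11 and 4.13,

**4.14** $\qquad \displaystyle T_rf(x;0)=(-1)^r\binom{k-1}rc_kx^k(1+\delta(x)),\qquad|\delta(x)|\le\tfrac1{100}\ \text{ for }|x|\le1.$

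Also $\partial_yT_rf(x;0)=O(|x|^{k-1})$ as $x\to0$, and $2k-2>k$. Taking small $x>0$ in Lemma 4.9, we see that

**4.15** $\qquad (-1)^rc_k>0\ \text{ implies }\ r\notin S_{\rm loc}.$

Finally, for the monomial $e_l(x)=x^l$ with $l\ge3$, and $|x|\le1$,

**4.16** $\qquad \displaystyle|\partial_y^2T_re_l(x;y)|\le l^2\sum_{j=0}^{\min(r,l)-2}\binom{l-2}j|y-x|^j\le l^24^l\max(1,|y|)^{r-2}.$

(a) For each $j\ge1$ choose the signs as follows.

| Case | $c_{2j+1}$ | $c_{2j+2}$ |
|---|---|---|
| $2j\in S$ | zero | negative |
| $2j+1\in S$ | zero | positive |
| neither | positive | negative |

If $r\notin S$, then $(-1)^rc_k>0$, and 4.15 gives $r\notin S_{\rm loc}$. If $r\in S$, then $k$ is even and $(-1)^rc_k<0$, so 4.14 gives $T_rf(x;0)\le0$ for $|x|\le1$. By 4.16, and 4.13 with $k=2$, we have $\partial_y^2T_rf(x;y)\ge1.99$ for $|x|,|y|\le1$ and every $r\ge2$. For $r\in S$, inequality 4.8 now shows that the dual objective is at most $0$ on this region. Thus $S_{\rm loc}=S$.

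Setting $y=x$ shows that $f''\ge1.99$ on $[-1,1]$. To obtain $f''\ge1$ everywhere, replace $f''$ by $\chi f''+1-\chi$, keeping $f(0)=f'(0)=0$. Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ near $[-1,1]$, and is supported where $f''\ge1$. This changes no Taylor polynomial with base point in $[-1,1]$.

(b) Let $c_k=0$ for odd $k$. For even $k\ge4$, let $c_k$ be negative if $k-2\in S$ and positive otherwise. Odd orders are excluded from $S_{\rm base}$ by 3.2(b), and even orders outside $S$ are excluded by 4.15.

Put $b_k=k(k-1)c_k$. If $c_k<0$, then $c_{k-2}$ and $c_{k+2}$ are positive by the assumption on $S$, and
$$\sqrt{b_{k-2}b_{k+2}}\ge\tfrac12k(k-1)q^{k^2+4}.$$
By the inequality of arithmetic and geometric means,
$$|b_k|y^{k-2}\le q\,(b_{k-2}y^{k-4}+b_{k+2}y^k).$$
Each positive term is used at most twice in these bounds. Hence $f''$ is at least $1-2q$ times the sum of its positive terms, and in particular $f''\ge1$ on $R$.

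Now let $r\in S$. Then $c_r>0$, so the same argument applies to the partial sum $P(y)=\sum_{k\le r}c_ky^k$. It gives
$$P''(y)\ge(1-2q)\max(2,\ b_ry^{r-2})\ge c_r\max(1,|y|)^{r-2}.$$
We have $T_rf(x;y)=P(y)+\sum_{l>r}c_lT_re_l(x;y)$. By 4.16 and 4.13, for $|x|\le1$ the second derivative of the sum has absolute value at most $P''(y)/100$. So $T_rf(x;\cdot)$ is convex on all of $R$. Since $c_{r+1}=0$ and $c_{r+2}<0$, relation 4.14 gives $T_rf(x;0)\le0$. By 4.8, $v_r([-1,1])\le0$, with equality at $x=y=0$, $u=0$. Thus $S_{\rm base}=S$. Q.E.D.
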